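# Bouncing Balls, Classical Relaxation and a Natural Boundary in the Stadium Billiard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvent of the classical evolution operator of the stadium billiard has been expected to continue through the imaginary axis, apart from cuts. It is proved that, for every positive length of the straight sides, this axis is instead a natural boundary. This holds already for the matrix element describing the autocorrelation of the velocity along those sides, which has singularities of order $13/2$ at a dense set of frequencies. Outside a discrete set, the corresponding power spectrum has six derivatives, the sixth being Hölder continuous with exponent $1/2$. On no interval can this exponent be improved. The dense singularities are produced by trajectories that cross the billiard exactly four times.

&nbsp;

The relaxation of a chaotic system is encoded in the resolvent $1/(z-\mathcal L)$ of the generator of its classical evolution $e^{-\mathcal Lt}$. Matrix elements of the resolvent are analytic for $\Re z<0$, and the decay rates are found by continuing them through the imaginary axis. Andreev, Agam, Simons and Altshuler [1] argued that the same analytic structure governs the level statistics of the quantized system.

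Two kinds of behavior are familiar. In uniformly hyperbolic systems, and in the Sinai billiard with finite horizon [2], the continuation into a strip is meromorphic, and its poles form the Perron–Frobenius spectrum. In intermittent systems one meets branch cuts. These are established for analytic interval maps with a neutral fixed point [3], and they appear in approximate treatments of billiards with algebraic decay [4]. Accordingly, Ref. [1] anticipated cuts for the stadium, and proposed a criterion for random matrix statistics in terms of the spectral weight in a strip next to the axis.

This picture presupposes that there is room to pass between the cuts. In this letter we ask whether the resolvent of the stadium can be continued through *any* point of the imaginary axis. We prove that it cannot, and we determine the exact smoothness of its boundary values.

Earlier work on the stadium has concentrated on the slowest part of the decay. The $1/t$ tail was traced to bouncing-ball motion in Ref. [5]. Polynomial mixing of the billiard map was proved in Ref. [6], an anomalous limit theorem in Ref. [7], and the bound $O(1/t)$ for the flow in Ref. [8]. These results do not decide our question, because the obstruction consists of tails of size $t^{-15/2}$ lying far beneath the leading one.

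We reach these tails by filtering at a fixed frequency. When the particle crosses the billiard slowly, the sum over its number of bounces on the straight sides oscillates and nearly cancels. The cancellations from successive crossings multiply, so that trajectories with many crossings drop out. What remains is a sum over lattice points in a region with a curved boundary, and the curvature produces irrational frequencies, as it does in the circle problem [9]. We use two known features of the stadium: a small angle changes by at most a factor of three at each end [5,7,10], and its orbits have a variational description [11].

We first state the result and reduce it to a sum over trajectories. We then show that those with five or more crossings are negligible. Next we evaluate the remaining terms. Finally, an arithmetic argument exhibits a dense set of frequencies at which the leading contributions cannot cancel.

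Let the stadium consist of the rectangle $0\le q_1\le a$, $|q_2|\le1$ and two half-discs of unit radius, with any $a>0$. The particle has unit speed. Put $v=\dot q_1$ and $C(t)=\langle v(0)v(t)\rangle$, where the average is over the energy shell. The resolvent element and the power spectrum are

$$
G(z)=\langle v\,(z-\mathcal L)^{-1}v\rangle=-\int_0^\infty e^{zt}C(t)\,dt,\qquad S(\omega)=\int_{-\infty}^\infty e^{-i\omega t}C(t)\,dt. \tag{1}
$$

A priori, $S$ is only a measure. Let $E$ be the discrete set of all integer multiples of $\pi/4$, $\pi/5$, $\pi/7$ and $\pi/13$. Let $\Omega$ be the set of frequencies

$$
\omega=\pi\Big[k_0+\frac{(\sqrt U+3\sqrt V)^2}{50}\Big], \tag{2}
$$

where $k_0\in\mathbb Z$, $U>5$ is prime, and $V$ is an integer coprime to $6$ with $2U<V<3U$ and $5\mid U+V$. Since $UV$ is not a square, $\Omega$ is disjoint from $E$.

**Theorem.** *For every $a>0$ the following statements hold.*

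*(i) Outside $E$, the spectrum $S$ is a function of class $C^6$, and $S^{(6)}$ is locally Hölder continuous with exponent $1/2$.*

*(ii) The set $\Omega$ is dense in $\mathbb R$. For $\omega\in\Omega$ the limit*

$$
\lim_{\varepsilon\downarrow0}\ \varepsilon^{1/2}\,G^{(7)}(-i\omega-\varepsilon) \tag{3}
$$

*exists. It is nonzero, with at most finitely many exceptions in each compact subset of $\mathbb R\setminus E$.*

*(iii) $G$ has no analytic continuation through any point of the imaginary axis. On no interval does $S$ have a sixth derivative that is Hölder continuous with exponent greater than $1/2$.*

The basic quantity in the proof is the filtered correlation function

$$
I(\omega,T)=-\int C(t)\,u''(t)\,dt,\qquad u(t)=e^{-i\omega t}w(t/T), \tag{4}
$$

where $w$ is smooth and supported in $[1/2,2]$, and $T$ is large. We shall prove that

$$
I(\omega,T)=O(T^{-13/2})\qquad(\omega\notin E), \tag{5}
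$$

$$
T^{13/2}I(\omega,T)\to c(\omega)\int w(s)\,s^{-15/2}\,ds\qquad(\omega\in\Omega), \tag{6}
$$

with $c(\omega)\ne0$ apart from the exceptions allowed in (ii). Implied constants depend on $a$ and on a compact subset of $\mathbb R\setminus E$ containing $\omega$. They depend on $w$ only through a fixed $C^N$ norm. We write $\nu=\omega/\pi$, $\mathrm e(x)=e^{2\pi ix}$ and $\langle k\rangle=1+|k|$.

A trajectory alternates between *turns*, which are maximal series of collisions with one semicircle, and *passages* across the rectangle. The velocity $v$ changes only by jumps $\kappa_j$ at the collisions of a turn. These have a common sign, so $\sum_j|\kappa_j|\le2$. Since $-C''$ is the autocorrelation of $\dot v$, we have, up to a positive normalization,

$$
I=\sum_{m\ge1}I_m,\qquad I_m=\int d\mu\sum_{j,j'}\kappa_j\,\kappa'_{j'}\,u(t_{jj'}). \tag{7}
$$

Here $\mu$ is the invariant flux measure on turns. The integral runs over *segments* with turns $0,\dots,m$, where passage $i$ joins turns $i-1$ and $i$. The jumps $\kappa_j$ and $\kappa'_{j'}$ belong to the first and last turns, and $t_{jj'}$ is the time between them.

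To describe a segment, unfold the reflections in the straight sides. Let $\psi_0,\dots,\psi_{m+1}$ be the directions before, between and after the turns, with $\psi_0\in[0,2\pi)$. Turn $i$ consists of $\sigma_i$ collisions, each rotating the velocity by $2\gamma_i\in(0,2\pi)$. We lift the directions so that $\psi_{i+1}-\psi_i=2\sigma_i\gamma_i$. The angular momentum about the center of the semicircle is $p_i=\cos\gamma_i$, and the lines of flight meet the full circle at the polar angles

$$
\alpha_{ij}=\psi_i-\pi/2+(2j-1)\gamma_i,\qquad 0\le j\le\sigma_i+1. \tag{8}
$$

The turn is *admissible* if the points with $1\le j\le\sigma_i$ lie on the reflecting half of the circle and the other two do not. In that case $2\sigma_i\sin\gamma_i\le\pi+2$. The jumps of $v$ are $-2\sin\gamma_i\cos\alpha_{ij}$.

Passage $i$ connects two centers that differ by $D_i=(\pm a,\pm2n_i)$, where $n_i$ counts the bounces on the straight sides. If $\theta_i\in(0,\pi/2]$ is its angle to the vertical, then $|a\cot\theta_i-2n_i|<2$, and therefore

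$$
\ell_i\equiv D_i\cdot(\cos\psi_i,\sin\psi_i)=a\sin\theta_i+2n_i\cos\theta_i\asymp1+n_i .
$$

The equations of motion, $p_i=p_{i-1}-D_i\times(\cos\psi_i,\sin\psi_i)$, say that

$$
\Lambda=\sum_{i=1}^m\ell_i+\sum_{i=0}^m2\sigma_i\sin\frac{\psi_{i+1}-\psi_i}{2\sigma_i} \tag{9}
$$

is stationary in $\psi_1,\dots,\psi_m$. A solution is a genuine segment exactly when all its turns are admissible. The elapsed time is

$$
t_{jj'}=\Lambda-(2j-1)\sin\gamma_0-(2\sigma_m-2j'+1)\sin\gamma_m .
$$

Hence every segment contributing to Eq. (7) has $\sum_i(1+n_i)\asymp T$.

The *itinerary* of a segment lists the $D_i$, the $\sigma_i$, and the integers nearest to $\psi_i/\pi$ for $1\le i\le m$. Fix it, together with $\psi_0$ and $\psi_{m+1}$. The conditions $\ell_i>0$ and $0<\gamma_i<\pi$ then define a convex domain. Minus the Hessian of $\Lambda$ is the tridiagonal matrix

$$
\mathcal H_{ii}=\ell_i+g_{i-1}+g_i,\qquad \mathcal H_{i,i+1}=-g_i,\qquad g_i=\frac{\sin\gamma_i}{2\sigma_i},
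$$

which is positive definite on this domain. There is thus at most one solution. Differentiating it with respect to $\psi_{m+1}$ gives

$$
d\mu=|d\psi_0\,dp_0|=\rho\,d\psi_0\,d\psi_{m+1},\qquad \rho=\frac{g_0g_1\cdots g_m}{\det\mathcal H}. \tag{10}
$$

The equations of motion preserve area, so this measure equals $|d\psi_i\,dp_i|$ at every turn, whether or not the turns are admissible.

Turns entered at a small angle $\theta$ can be described exactly. Suppose the ray crosses the diameter of the half-disc at a signed distance $2\beta$ beyond its center, and put $\sin\phi=2\beta\sin\theta$, so that $|\phi|<\theta$. By Eq. (8), the $j$th point lies at depth $(-1)^{j-1}\sin[\theta-(2j-1)\phi]$ behind the diameter. The number of collisions and the outgoing angle $\theta'$ are therefore

$$
\sigma=1,\ \ \theta'=\theta-2\phi\quad(\phi<\theta/3);\qquad\quad \sigma=2,\ \ \theta'=4\phi-\theta\quad(\phi>\theta/3). \tag{11}
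$$

For either type, admissibility is equivalent to $1/3<r<3$, where $r=\theta'/\theta$. In terms of this ratio,

$$
\beta=\frac{\sin[2\theta\beta_\sigma(r)]}{2\sin\theta}=\beta_\sigma(r)+O(\theta^2),\qquad \beta_1(r)=\frac{1-r}4,\quad \beta_2(r)=\frac{1+r}8. \tag{12}
$$

Apply this to passage $i$ and to its time reverse. We obtain a number $\beta_i^+$, determined by $\sigma_i$ and $\theta_{i+1}/\theta_i$, and a number $\beta_i^-$, determined by $\sigma_{i-1}$ and $\theta_{i-1}/\theta_i$. The equations of motion become

$$
N_i\equiv\tfrac a2\cot\theta_i=n_i+\beta_i^-+\beta_i^+ . \tag{13}
$$

We need to know how often such turns are close to the limit of admissibility. By a *formal chain of scale* $X\gg1$ we mean a solution of Eq. (13) with a bounded number of passages, integer $n_i$, all angles $\asymp1/X$, and all ratios $r_i=\theta_{i+1}/\theta_i$ in $(1/4,4)$. Let $d_i$ be the distance from $r_i$ to $\{1/3,3\}$. Given a turn $i$ and $q$ further turns $i'$, all on the same side of $i$, we claim that

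$$
\mu\{\text{formal chains with } d_i\le\delta \text{ and all } d_{i'}=O(1/X)\}=O(\delta X^{-2-q}). \tag{14}
$$

By time reversal we may assume that the further turns come later. By Eq. (13), a given turn has boundedly many formal pasts, so we may discard the past and take $i=0$. If $h$ passages remain, there are $O(X^h)$ itineraries, $\rho=O(X^{-h})$, and $\theta_{h+1}$ ranges over a length $O(1/X)$.

Fix the itinerary and $\theta_{h+1}$. Subtracting the equations of motion for two chains gives a linear system with an averaged matrix $\mathcal H$. Its diagonal is of order $X$, so $\theta_1$ is a Lipschitz function of $\theta_0$ with constant $O(1/X)$. Thus $d_0\le\delta$ confines $\theta_0$ to a length $O(\delta/X)$. Each further condition with $i'<h$ leaves $O(1)$ values of $n_{i'+1}$ for given $n_{i'}$. A condition with $i'=h$ confines $\theta_{h+1}$ to a length $O(X^{-2})$ for given $n_h$. Each therefore saves a factor $1/X$, which proves Eq. (14).

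We now turn to the terms with $m\ge5$. Put $K=100$, $J=3K^2$ and $L=3J$. In each segment we select a *block* of passages, a scale $X$, and a set $\Sigma$ of passages whose bounce numbers will be varied.

A segment is *short* if $5\le m\le L$. Its block is the whole segment, $X=T$, and $\Sigma=\{1,3,5\}$.

A segment is *long* if $m>L$. Let $i_0\le m-L$ be the first index with $n_{i_0}\ge T^{1/10}$, if there is one, and put $X=n_{i_0}$. The block consists of the next $L$ passages together with the turns $i_0,\dots,i_0+L$, and $\Sigma$ consists of its middle $J$ passages. The remaining turns are called *outer*. In both cases Eq. (11) shows that the block is a chain of scale $X$.

To dispose of long segments with no such $i_0$, we use our only input from ergodic theory. The map from the first collision of one turn to the first collision of the next is modeled by a Young tower with exponential tails [6,7]. For such maps, the Birkhoff sums $f_M$ of a Lipschitz function $f$ with mean $\bar f$ satisfy [12]

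$$
\|f_M-M\bar f\|_{L^P}\le A_P\,\|f\|_{\rm Lip}\,M^{1/2}\qquad\text{for every }P<\infty. \tag{15}
$$

(A periodic tower is treated by passing to its cyclic components.)

If $i_0$ does not exist, Eq. (11) gives $n_i=O(T^{1/10})$ for all $i$. The segment then begins with $M\asymp T^{9/10}$ passages having $n_i<T^{1/10}$. The turns followed by a passage with $n\ge T^{1/10}$ include a triangle $|\phi|<\theta<{\rm const}\cdot T^{-1/10}$. This triangle supports a function $f\ge0$ with $\|f\|_{\rm Lip}=O(1)$ and $\bar f\asymp T^{-3/10}$. On the segments in question $f_M=0$, so by Eq. (15) their measure is $O(T^{-3P/20})$ for every $P$. Since $m=O(T)$, they are negligible.

Call a long segment *exceptional* if some outer turn has $\sin\gamma_i<T^{-10}$, or has a point (8) within $T^{-20}$ of an end of the semicircle. When the first condition fails, $\sigma_i=O(T^{10})$. One turn is therefore exceptional on a set of measure $O(T^{-10})$. After summation over $i$ and $m$, the total measure is $O(T^{-8})$.

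Now take a short or a nonexceptional long segment that contributes to Eq. (7), and mark its data by a superscript $0$. Keep $\psi_0$, $\psi_{m+1}$ and the rest of the itinerary fixed. Let the $n_s$ with $s\in\Sigma$ vary in a complex polydisc whose radius is a small multiple of $X$. We claim that the solution continues holomorphically, with

$$
\partial\psi_i/\partial n_s=O\big(X^{-2-\min(|i-s|,J)}\big). \tag{16}
$$

Indeed, as long as the $\psi_i$ stay within a small multiple of $1/X$ of their initial values, $|\mathcal H_{ii}|\ge|g_{i-1}|+|g_i|+\ell_i^0/2$. Let $x$ be the $s$th column of $\mathcal H^{-1}$. Downward induction from $i=m$, together with its mirror image for $i<s$, gives

$$
|x_i|\le\frac{|g_{i-1}|}{|g_{i-1}|+\ell_i^0/2}\,|x_{i-1}|\quad(i>s),\qquad |x_s|\le\frac2{\ell_s^0}. \tag{17}
$$

In the block $\ell_i^0\asymp X$, and $\partial^2\Lambda/\partial\psi_s\partial n_s=\pm2\sin\theta_s=O(1/X)$. This yields Eq. (16). Integrating it along rays keeps the $\psi_i$ in the required range if the polydisc is small enough, which proves the claim.

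In particular, the directions at the outer turns move by $O(T^{-30})$. For real $n_s$ these turns remain admissible, and throughout the polydisc $\prod g_i$ changes by a bounded factor. The determinant also changes by a bounded factor. To see this, note that Eq. (17) applies to every column, so $|(\mathcal H^{-1})_{ij}|\le2/\ell_j^0$ and

$$
|d\ln\det\mathcal H|=|{\rm tr}\,\mathcal H^{-1}d\mathcal H|=O\Big(\sum_i|d\psi_i|+\sum_s|dn_s|/X\Big).
$$

By stationarity $\partial\Lambda/\partial n_s=2\cos\theta_s$, so $t_{jj'}-2\sum_sn_s$ changes by $O(1/X)$. Finally, $\sum|\kappa_j|$ and $\sum|\kappa'_{j'}|$ remain $O(1)$, and they remain $O(1/T)$ for a short segment.

Apply Cauchy's estimates to these factors, and the chain rule to $w$. It follows that the function

$$
A(n)=\mathrm e\Big(\nu\sum_{s\in\Sigma}n_s\Big)\,\rho\sum_{j,j'}\kappa_j\kappa'_{j'}u(t_{jj'}) \tag{18}
$$

has $q$th derivatives $O(\rho^0X^{-q})$ at real points within bounded distance of $n^0$. For short segments there is an additional factor $T^{-2}$.

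For $n\in\mathbb Z^\Sigma$, let $W(n)$ be the expression (18) if a genuine segment with these data exists, and zero otherwise. Changing $n$ affects neither $i_0$ nor $X$. Since $\nu\notin\mathbb Z$, summation by parts gives

$$
\Big|\sum_nW(n)\,\mathrm e\Big(-\nu\sum_sn_s\Big)\Big|\le|1-\mathrm e(\nu)|^{-|\Sigma|}\sum_n\Big|\Big(\prod_{s\in\Sigma}\Delta_s\Big)W(n)\Big|, \tag{19}
$$

where $\Delta_s$ is the unit difference in $n_s$. Each term on the right involves one unit cube. Cubes whose nonzero vertices are all exceptional contribute $O(T^{-8})$ in total.

On any other cube with a nonzero vertex, we continue the solution from a nonexceptional nonzero vertex. By uniqueness, $W=A\prod_i\chi_i$ at all vertices. Here the product runs over the turns of the block, and $\chi_i$ is the indicator of $1/3<r_i<3$.

Distribute the differences among these factors by the discrete Leibniz rule. Each difference falling on $A$ saves a factor $1/X$. If $\Delta_s$ falls on $\chi_i$ in a nonzero term, then $\chi_i$ changes along an edge in direction $s$. By Eq. (16), $d_i=O(1/X)$ at every vertex, and at some vertex

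$$
d_i=O\big(X^{-1-\min(h,J)}\big),\qquad h={\rm dist}(s,\{i,i+1\}). \tag{20}
$$

The densities $\rho$ at the vertices of a cube are comparable, and each vertex belongs to boundedly many cubes. Moreover the outer turns, being admissible, are determined by the block. We may therefore use Eq. (14) to sum over cubes and itineraries and to integrate over $\psi_0,\psi_{m+1}$.

Consider short segments first. Among any two of the sites $1,3,5$, one has $h\ge1$, and among all three, one has $h\ge2$. A turn that receives $q$ differences thus has $d_i=O(T^{-q})$ at some vertex. If one turn receives several differences, at most one other turn receives any, so Eq. (14) applies. Otherwise it applies with $i$ the earliest turn that receives one. In every case the three differences together save $T^{-3}$. The jumps supply $T^{-2}$, and the total measure is $O(T^{-2})$, so the result is $O(T^{-7})$.

For long segments, $J>K+2K^2$ forces one of three alternatives. Either $K$ differences fall on $A$, or $K$ distinct turns receive a difference, or some turn receives one with $h\ge K$. Each alternative gives $O(X^{-K})=O(T^{-10})$. There are $O(T^3)$ choices of $m$, $i_0$ and $X$. Altogether,

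$$
\sum_{m\ge5}I_m=O(T^{-7}). \tag{21}
$$

It remains to evaluate the terms with $m\le4$, in which all angles are $\asymp1/T$. The reflection symmetries of the stadium divide these segments into four classes with equal contributions, and we consider one class. Our variables will be ratios of angles, together with one or two large variables of order $T$. A *symbol of size* $B_0$ is a function whose derivatives of any fixed order, taken in the ratios and in the large variables divided by $T$, are $O(B_0)$.

For $m=1$, use $n_1$ and the two ratios $\theta_0/\theta_1,\ \theta_2/\theta_1\in(1/3,3)$. By Eq. (13) and the implicit function theorem, the integrand is $\mathrm e(-\nu n_1)$ times a symbol of size $T^{-5}$. Three summations by parts give $I_1=O(T^{-7})$.

For $m=2,3,4$ we parametrize a segment by its *core*, which runs from turn $1$ to turn $m-1$. By Eq. (13), the end turns are determined by

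$$
\beta_1^-\equiv y\pmod 1,\qquad \beta_m^+\equiv y'\pmod 1,\qquad y=N_1-\beta_1^+,\quad y'=N_m-\beta_m^- .
$$

The time between leaving the first half-disc and entering the last is

$$
\tau=2\Big(y+y'+\sum n_i+\sum\sigma_i\Big)+O(1/T).
$$

The sums run over the core, and the remainder is a symbol.

In the notation of Eq. (11), the $j$th jump of a turn has modulus $2\cos\phi\,|\sin[\theta-(2j-1)\phi]|$. It occurs at time $(2j-1)\cos\phi-2\beta\cos\theta$ after entry. The second jump vanishes at $\phi=\theta/3$. At both $\phi=\theta$ and $\phi=-\theta$, the only nonzero jump has modulus $2\cos\theta\sin2\theta$ and occurs at time $2\cos\theta$.

Hence, with $\theta_1,\theta_m,\tau$ regarded as parameters, the integrand of Eq. (7) is a continuous, piecewise smooth, periodic function of each of $\beta_1^-$ and $\beta_m^+$. Its break points are $1/2$ and $1/6+O(T^{-2})$. Its Fourier expansion reads

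$$
\sum_{j,j'}\kappa_j\kappa'_{j'}u(t_{jj'})=(-1)^m\theta_1\theta_m\,e^{-i\omega\tau}\sum_{k,k'}b_{kk'}\,\mathrm e(ky+k'y'). \tag{22}
$$

Integrate by parts twice in each periodic variable. The $q$th derivatives of $b_{kk'}$ in $T\theta_1$, $T\theta_m$ and $\tau/T$ are then seen to be

$$
O\big(\langle k\rangle^{-2}\langle k'\rangle^{-2}[1+(|k|+|k'|)T^{-2}]^q\big).
$$

For fixed indices, $b_{kk'}=\hat B_k\hat B_{k'}w(\tau/T)+O(1/T)$, where $\hat B_k$ are the Fourier coefficients of

$$
B(\beta)=2(1-2\beta)e^{-i\omega(1-2\beta)}+2(6\beta-1)_+\,e^{-i\omega(3-2\beta)},\qquad|\beta|\le\tfrac12. \tag{23}
$$

Put $\xi=k-\nu$ and $\xi'=k'-\nu$. Both are bounded away from zero. For given types of the core turns, the pair $(k,k')$ contributes

$$
\sum_{n_2,\dots,n_{m-1}}\int A_{kk'}\,\mathrm e\Big(\Phi-\nu\sum n_i\Big),\qquad\Phi=\xi y+\xi'y'. \tag{24}
$$

For $m=3,4$ we integrate over $r=\theta_1/\theta_2$ and $r'=\theta_m/\theta_{m-1}$, both in $(1/3,3)$. Solving Eq. (13) gives

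$$
y=n_2/r+c_1,\qquad y'=n_{m-1}/r'+c_2, \tag{25}
$$

where $c_1,c_2$ are smooth in $r$, $r'$, $n_{m-1}/n_2$ and $1/n_2$, up to $1/n_2=0$. For $m=2$ there is no sum. We then integrate over $y$ and $r'$, and $y'=y/r'+c_2(r',1/y)$.

By Eq. (10), $A_{kk'}$ has size $T^{-5}\langle k\rangle^{-2}\langle k'\rangle^{-2}$ for $m=2,3$, with one more factor $1/T$ for $m=4$. The trivial bound on Eq. (24) is thus always $O(T^{-4}\langle k\rangle^{-2}\langle k'\rangle^{-2})$.

For $m=4$ the middle turn must also be admissible. Unless $n_3-3n_2$ or $n_2-3n_3$ is bounded, this condition holds either on the whole square of $(r,r')$ or nowhere on it. The two boundary families are exchanged by time reversal and contribute equally, so we take $n_2=n$ and $n_3=3n+j$ with $j$ bounded.

Here $\beta_2^+=1/6+O(1/n)$ and $\beta_3^-=\sigma_2-3/2+O(1/n)$. By Eq. (13), the condition $\theta_3>\theta_2/3$ becomes

$$
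\beta_{\sigma_3}(r')-3\beta_{\sigma_1}(r)<l+O(1/n),\qquad l=2-j-\sigma_2, \tag{26}
$$

with a remainder smooth in $r,r',1/n$. The square is therefore cut by an almost straight oblique edge.

We can now discard large Fourier indices. If $|k|\ge|k'|$ and $|k|>T^{5/6}$, one integration by parts in $r$ saves a factor $(1+|k|T^{-2})/(|k|T)$. For $m=2$ we use the time-reversed variables to do this. The case $|k'|>|k|$ is symmetric, and all these terms sum to $O(T^{-20/3})$.

For the remaining indices, $A_{kk'}$ is a symbol of the stated size, uniformly in $k,k'$. Each integration by parts in $r$ or $r'$ saves $1/(|\xi|T)$ or $1/(|\xi'|T)$, respectively.

For $m=2$, integrate by parts three times in $r'$. In the boundary terms $r'=3^{\pm1}$, and $\partial_y\Phi=\xi+\xi'/r'+O(1/T)$. This is bounded away from zero because $4\nu\notin\mathbb Z$. Two integrations by parts in $y$ then give $I_2=O(T^{-7})$.

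For $m=3$, and for the full squares with $m=4$, integration by parts leaves corner terms with a factor $1/(\xi\xi'T^2)$, and a remainder that contributes $O(T^{-7})$. By Eq. (25), a corner term oscillates in $n_2$ with frequency

$$
\xi/r+\xi'/r'-\nu\quad(m=3),\qquad\quad \xi/r-\nu\quad(m=4),
$$

where $r,r'\in\{1/3,3\}$. These frequencies stay away from the integers, uniformly in $k,k'$, because $5\nu$, $7\nu$, $13\nu$ and $4\nu$ do. The factor $\mathrm e(\xi c_1+\xi'c_2)$ has variation $O(|\xi\xi'|)$ over the range of $n_2$. Partial summation therefore saves another factor $1/T$, and these terms too are $O(T^{-7})$.

Only the cut squares (26) are left, and there are $O(T)$ of them. Integrate by parts in $r'$. The new area term and the terms on the sides $r'=3^{\pm1}$ admit a second integration by parts, so they contribute $O(T^{-7})$. What survives is the integral along the oblique edge.

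As $n\to\infty$, the edge tends to a line $r'/3=\lambda r+\zeta$. Lines that touch the square only at a corner give edges of length $O(1/n)$, which contribute $O(T^{-7})$. Substituting Eq. (12) into Eq. (26) gives all the others. The last column of the table will be needed shortly.

| $(\sigma_1,\sigma_3,l)$ | $\lambda$ | $\zeta$ | range of $r$ | $(1+\lambda+4\zeta)^2-16\lambda\zeta$ |
|---|---|---|---|---|
| $(1,1,0)$ | $1$ | $-2/3$ | $[7/9,\,5/3]$ | $100/9$ |
| $(1,1,1)$, $(2,2,-1)$ | $1$ | $-2$ | $[19/9,\,3]$ | $68$ |
| $(1,2,0)$ | $-2$ | $5/3$ | $[1/3,\,7/9]$ | $769/9$ |
| $(1,2,1)$ | $-2$ | $13/3$ | $[5/3,\,19/9]$ | $3649/9$ |
| $(2,1,-1)$ | $-1/2$ | $7/6$ | $[1/3,\,19/9]$ | $1297/36$ |

Along an edge,

$$
\Phi=nF(r)+\xi\tilde c_1+\xi'\tilde c_2,\qquad F(r)=\frac\xi r+\frac{\xi'}{\lambda r+\zeta}, \tag{27}
$$

where $\tilde c_1,\tilde c_2$ are smooth in $r$ and $1/n$. The linear map $(\xi,\xi')\mapsto(F',F'')$ has determinant $2\lambda\zeta/[r(\lambda r+\zeta)]^3\ne0$. Hence $|F'|+|F''|\asymp|\xi|+|\xi'|$, while $F'''=O(|\xi|+|\xi'|)$.

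Divide the edge into boundedly many intervals, on each of which either $F'$ or $F''$ is of order $|\xi|+|\xi'|$. Van der Corput's lemma [13] saves a factor $T^{-1/2}$ on each. Summing over $n$, we obtain

$$
O\big(T\cdot T^{-6}\cdot T^{-1}\cdot T^{-1/2}\,\langle k\rangle^{-2}\langle k'\rangle^{-2}\big).
$$

This proves Eq. (5). It also allows us, by dominated convergence, to compute the limit (6) separately for each pair $(k,k')$.

Fix such a pair. Since $r/(\lambda r+\zeta)$ is monotone, $F$ has at most one critical point $r_*$ on the edge, and that point is nondegenerate. If there is none, the contribution is $O(T^{-7})$. Otherwise stationary phase gives

$$
\sum_{n\asymp T}n^{-15/2}\big[Z\,w(\Theta n/T)+o(1)\big]\,\mathrm e\big(n[F(r_*)-4\nu]\big), \tag{28}
$$

where $\Theta=8+2/r_*+2/(\lambda r_*+\zeta)$. If $r_*$ is an endpoint, the same formula holds with half the constant, because the true endpoint is displaced by only $O(1/n)$.

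The type of the middle turn enters the modulus of $Z$ only through $g_2\to1/(2\sigma_2)$. For fixed $(\sigma_1,\sigma_3,l)$ we thus have

$$
|Z|=Z_0\,|\hat B_k\hat B_{k'}|/\sigma_2, \tag{29}
$$

with $Z_0>0$ independent of $\sigma_2$.

The sum (28) is $o(T^{-13/2})$ unless $F(r_*)-4\nu$ is an integer, in which case we speak of a *resonance*. At a resonance it is a Riemann sum for a multiple of the integral in Eq. (6). This proves Eq. (6), and it remains to show that $c(\omega)\ne0$.

A resonance means that, for some $\eta=k''-4\nu$ with $k''\in\mathbb Z$, the polynomial

$$
P(r)=r(\lambda r+\zeta)\,[F(r)+\eta]=\lambda\eta r^2+(\lambda\xi+\xi'+\zeta\eta)\,r+\zeta\xi \tag{30}
$$

has a double root $r_*$ on the edge. The vanishing of its discriminant is a quadratic equation for $\nu$. The coefficients are rational with denominators prime to $5$, and the leading one is listed in the last column of the table.

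For $\omega\in\Omega$, the number $\nu$ is a quadratic irrational with trace $2k_0+(U+9V)/25$. Since $U+9V\equiv8V\not\equiv0\pmod5$, this trace has denominator $25$. The numerator of the leading coefficient must then be divisible by $5$. *Only the first line of the table can resonate.*

On that line, $\nu$ drops out of the two combinations

$$
U'\equiv12P(\tfrac12)=-2\xi+6\xi'-\eta,\qquad V'\equiv3P(-\tfrac13)=-3\xi-\xi'+\eta, \tag{31}
$$

so both are integers. The identity $P=\eta(r-r_*)^2$ gives

$$
U'=3\eta(2r_*-1)^2,\quad V'=\tfrac13\eta(3r_*+1)^2,\quad \xi=-\tfrac32\eta r_*^2,\quad \xi'=\tfrac32\eta\big(r_*-\tfrac23\big)^2. \tag{32}
$$

As $r_*$ runs over $[7/9,5/3]$, the ratio $U'/V'$ increases from $1/4$ to $49/36$. Equation (32) also yields

$$
\nu=k-\xi=k\pm\frac{(\sqrt{|U'|}+3\sqrt{|V'|})^2}{50},
$$

where the sign is that of $\eta$.

Comparing irrational parts with Eq. (2), we find $\eta>0$ and $U'V'=UV$. Since $U$ is prime, $(U',V')$ equals $(dU,V/d)$ or $(V/d,dU)$ for some divisor $d$ of $V$. Either $d=1$ or $d\ge5$. Because $2<V/U<3$, the only choice with ratio in $[1/4,49/36]$ is $(U',V')=(U,V)$. This forces $k=k_0$ and, by Eq. (31), $k'=k_0+(U+V)/5$.

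This resonance does occur. Since $1/3<U/V<1/2$, Eq. (32) with $(U',V')=(U,V)$ defines an interior point $r_*$ and numbers $\eta,\xi,\xi'$, with $\xi=k_0-\nu$. Equation (31) then gives $\xi'=\xi+(U+V)/5$ and $\eta=V+3\xi+\xi'$. Thus $\xi'+\nu$ and $\eta+4\nu$ are integers, as required.

Up to a positive factor, $c(\omega)$ is therefore the sum of exactly two constants $Z$, one for each type of the middle turn. By Eq. (29) their moduli are in the ratio $2:1$. They cannot cancel unless $\hat B_k\hat B_{k'}=0$.

The periodic function (23) is continuous. Its derivative jumps by $12e^{-8i\omega/3}$ at $\beta=1/6$ and by $4-16e^{-2i\omega}$ at $\beta=1/2$. Consequently

$$
4\pi^2k^2|\hat B_k|\ge|4-16e^{-2i\omega}|-12-O(1/|k|). \tag{33}
$$

The right side is positive for large $|k|$, uniformly on compact subsets of $\mathbb R\setminus E$. By Eq. (32), $|\xi|\asymp|\xi'|\asymp U$. On such a compact set, $c(\omega)$ can thus vanish only for bounded $U$, that is, at finitely many frequencies.

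To see that $\Omega$ is dense, fix a large prime $U$. Let $V$ run through the progression $V\equiv1\pmod6$, $V\equiv-U\pmod5$ in $(2U,3U)$. It has $\asymp U$ terms, and the second derivative of $\nu$ along it has modulus $\asymp1/U$. Van der Corput's estimate [14] gives $\sum_V\mathrm e(h\nu)=O_h(U^{1/2})$ for each integer $h\ne0$. By Weyl's criterion, these values of $\nu$ become equidistributed modulo $1$ as $U\to\infty$. Since $k_0$ is arbitrary, density follows.

The Theorem now follows from Eqs. (5) and (6). Choose a real window $w_0$ with $\sum_{j\in\mathbb Z}w_0(2^{-j}s)=1$ for $s>0$. Up to an entire function, $\omega^2S(\omega)$ equals $2\Re\sum_jI(\omega,2^j)$, summed over large $j$. Applying Eq. (5) to the windows $s^qw_0(s)$ gives $\partial_\omega^qI=O(T^{q-13/2})$. The series may therefore be differentiated six times. The increment of the sixth derivative over a distance $\delta$ is

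$$
O\Big(\sum_j\min(2^{-j/2},\,\delta\,2^{j/2})\Big)=O(\delta^{1/2}),
$$

which is statement (i).

Next put $z=-i\omega-\varepsilon$, and insert the partition of unity at the scales $T_j=2^j/\varepsilon$ into

$$
\partial_z^q[z^2G(z)]=-\int_0^\infty C(t)\,(t^qe^{zt})''\,dt .
$$

Bounded times contribute $O(1)$. The scale $T_j$ contributes $T_j^qI(\omega,T_j)$, with the window $s^qe^{-2^js}w_0(s)$. For $q\le6$ the sum is bounded. For $q=7$ and $\omega\in\Omega$, dominated convergence gives

$$
\varepsilon^{1/2}\,\partial_z^7[z^2G(z)]\to c(\omega)\int_0^\infty s^{-1/2}e^{-s}\,ds .
$$

Hence the limit (3) equals $-\sqrt\pi\,c(\omega)/\omega^2$, which completes (ii).

It follows that $G^{(7)}$ is unbounded near every point of the imaginary axis, so no continuation exists. Finally, $I(\omega,T)$ is the convolution of $\omega^2S(\omega)$ with a Schwartz kernel of width $1/T$, all of whose moments vanish. If $S^{(6)}$ were Hölder continuous with exponent $\alpha>1/2$ on some interval, we would have $I=O(T^{-6-\alpha})$ at its interior points. This contradicts Eq. (6) and proves (iii). ∎

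The natural boundary is not caused by the jumps of $v$ at the wall. Since $v=\dot q_1$, the resolvent element of the coordinate $q_1$ is $-G(z)/z^2$ plus a multiple of $1/z$. It therefore has the same natural boundary. The edge (26) responsible for it consists of the trajectories that hit, in their middle turn, a junction of a semicircle with a straight side.

In conclusion, for a stadium of any length the classical resolvent cannot be described by poles and cuts separated by regions of analyticity reaching the imaginary axis. The spectral weight in the criterion of Ref. [1] must therefore be defined by some means other than analytic continuation. We have not treated the behavior at the discrete set $E$ or the Sinai billiard with infinite horizon, and our result makes no assertion about quantum level statistics. Away from $E$, the power spectrum of the longitudinal velocity has exactly six and a half derivatives on every interval.

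---

[1] A. V. Andreev, O. Agam, B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **76**, 3947 (1996).

[2] V. Baladi, M. F. Demers and C. Liverani, Invent. Math. **211**, 39 (2018).

[3] H. H. Rugh, Invent. Math. **135**, 1 (1999).

[4] P. Dahlqvist, Nonlinearity **8**, 11 (1995); P. Dahlqvist and R. Artuso, Phys. Lett. A **219**, 212 (1996). For intermittency in the semiclassical theory of the stadium, see G. Tanner, J. Phys. A **30**, 2863 (1997).

[5] F. Vivaldi, G. Casati and I. Guarneri, Phys. Rev. Lett. **51**, 727 (1983).

[6] R. Markarian, Ergodic Theory Dynam. Systems **24**, 177 (2004); N. Chernov and H.-K. Zhang, Nonlinearity **18**, 1527 (2005).

[7] P. Bálint and S. Gouëzel, Commun. Math. Phys. **263**, 461 (2006); arXiv:math/0502453.

[8] P. Bálint, O. Butterley and I. Melbourne, Commun. Math. Phys. **368**, 55 (2019).

[9] G. H. Hardy, Quart. J. Math. **46**, 263 (1915); C. S. Herz, Ann. of Math. **75**, 81 (1962).

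[10] D. N. Armstead, B. R. Hunt and E. Ott, Physica D **193**, 96 (2004).

[11] J. D. Meiss, Chaos **2**, 267 (1992).

[12] I. Melbourne and A. Török, Ergodic Theory Dynam. Systems **32**, 1091 (2012); N. Fleming-Vázquez, Commun. Math. Phys. **391**, 173 (2022).

[13] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993), Chap. VIII.

[14] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. (Oxford University Press, 1986), Theorem 5.9.
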